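# Beyond Cubic Routing Geometry: Sharp Limits of Square-Root Gradient Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

For hard-routed mixtures of affine experts, a recent analysis shows that the loss is cubic in the displacement of a routing threshold. Signed square-root gradient steps then converge geometrically. We determine how far this extends when all weights of a linear top-1 router are trained, keeping continuous piecewise affine targets, population gradients and exact expert refitting.

For a single kink in dimension $d\ge2$, one spare expert can raise the local order of the loss from $3$ to $d+2$. On an open cone of nearby initializations, square-root routing with a small constant learning rate then has loss $\Theta(t^{-2-6/(d-1)})$, with or without momentum. For small slope gaps, every fixed odd, continuous, nondecreasing coordinatewise transform either obeys the same lower bound or fails to be asymptotically stable on the original threshold problem.

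With at most $K$ experts in any fixed dimension $d\ge2$, the worst-case order at zero-loss routers that use every expert is $2^{\Theta(K)}$. The lower bound is an explicit planar target for which $K$ is the smallest number of experts permitting an exact fit.

## 1 Introduction

The router of a sparse mixture of experts (MoE) learns from the errors that its assignments cause. When the target is continuous, neighboring experts agree on their common boundary, so these errors are small. Anonymous (2026) quantify this effect in piecewise linear regression. A threshold error $\delta$ costs order $|\delta|^3$, and gradient descent (`GD`) has loss of order $t^{-3}$. Taking the signed square root of the gradient (`SqrtGD`) gives geometric convergence. This motivates their square-root gradient routing (SR), which applies the same map to the momentum of every router weight.

Their theory uses one expert per piece and trains thresholds along a known direction. A linear router also learns the directions of its boundaries, and its cells meet at corners. Two questions arise:

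*How flat can the loss of a fully trainable linear router be?*
*Can a fixed gradient transform compensate for that flatness?*

**Corners are flatter than faces.** When a face of a routing cell crosses a kink by $\delta$, it misroutes volume of order $\delta$. When only a corner crosses, that volume is of order $\delta^d$. Both effects occur with three experts, and a transform gentle enough for the face is slow at the corner.

**Corners can be chained.** The position of a corner is a nonlinear function of the weights. We build a planar stage in which keeping a corner on the correct side of a kink enforces $u_{i+1}\gtrsim u_i^2$, for two linear functions $u_i,u_{i+1}$ of the router. Each stage uses a bounded number of experts and doubles the order of the loss.

**Contributions.** All results are local and concern the population loss under hard routing.

- We give a three-expert instance of order $d+2$. On an open cone of initializations, we find the exact rate of every signed power $\gamma\ge1/2$, for any momentum and a small constant learning rate (Theorems 1 and 2).
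- We show that, for small slope gaps, no fixed odd, continuous, nondecreasing transform beats the square-root exponent there while remaining asymptotically stable on the threshold problem (Theorem 3).
- We prove that the worst-case order is $2^{\Theta(K)}$ in each fixed dimension $d\ge2$ (Theorem 4). The planar lower bound uses no spare expert.

## 2 Related Work

**Geometry of MoE and other training losses.** The closest work is Anonymous (2026), whose model and least-squares decomposition we use. Rastegar (2026) studies first variations of the hard-routing risk and transfers an assumed favorable hard landscape to soft routing. Excess components are known to slow MoE parameter estimation (Nguyen et al., 2023) and gradient descent for a single ReLU neuron (Xu & Du, 2023). Our slowdown persists after the experts have been optimized out, and it comes from the shape of the cells. For deep matrix factorization, Elhishi et al. (2026) obtain the sharp worst-case Łojasiewicz exponent, corresponding to an order linear in the depth. We know of no earlier determination of the worst-case order for routing.

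**Transformed gradients.** Signed powers appear in the Powerball method (Yuan et al., 2016) and, applied to momentum, in PowerStep (Lu et al., 2026). Matching the transform to the growth of the objective is the principle behind Hamiltonian descent (Maddison et al., 2018) and rescaled gradient descent (Wilson et al., 2019). We borrow the kinetic energy used in Hamiltonian descent. Adaptive methods can be much faster at some degenerate minima (Davis et al., 2024; Bai et al., 2026), and they lie outside our lower bounds.

**Encoding algebra in polyhedra.** Repeated squaring is the standard source of exponential Łojasiewicz exponents (see Kollár, 1999). Realizing algebraic constraints by polyhedral incidences goes back to Mnëv (1988) and Richter-Gebert (1996). Our vertex rule is Maxwell's equilibrium condition for piecewise affine liftings. The new step is to realize squaring in a routing loss on a full rectangle, with linearly many experts and none to spare. The matching upper bound rests on D'Acunto & Kurdyka (2005).

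## 3 Routing Geometry and Convergence Lower Bounds

We define the order of a solution in §3.1, study one spare expert in §3.2, and determine the worst case in §3.3.

### 3.1 Problem Setup and Preliminaries

Inputs are uniform on a box $\mathcal X\subset\mathbb R^d$, and integrals over $\mathcal X$ use this distribution. The target $f$ is continuous and piecewise affine. A router $w\in\mathbb R^{K(d+1)}$ lists the coefficients of $K$ affine scores $\ell_1,\dots,\ell_K$. Its cells and its loss after exact refitting are

$$
C_i(w)=\{x\in\mathcal X:\ell_i(x)\ge\ell_j(x)\ \forall j\},\qquad
F(w)=\sum_i\min_{h\text{ affine}}\int_{C_i(w)}(f-h)^2 .
$$

Identical scores are counted once. Let $\mathcal Z=\{F=0\}$.

**Definition 1 (Regular solutions and order).** A router $w^\star\in\mathcal Z$ is a *regular solution* if its scores are distinct and every cell has nonempty interior. Its *order* is the infimum of the $M>0$ for which $F(w)\ge c\operatorname{dist}(w,\mathcal Z)^M$ near $w^\star$, for some $c>0$.

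At a regular solution, let $h_i$ be the affine function equal to $f$ on $C_i(w^\star)$. A facet shared by cells $i,j$ is *pinned* if $h_i\ne h_j$, and *free* otherwise. Let $\mathcal L$ be the linear space of routers satisfying $\ell_i=\ell_j$ on every pinned facet. The errors before refitting are

$$
R(w)=\sum_i\int_{C_i(w)}(f-h_i)^2,\qquad I(w)=\sum_i\int_{C_i(w)}|f-h_i| .
$$

**Lemma 1 (Refitting and pinned facets).** *Near a regular solution, $F$ and $R$ are continuously differentiable. As $w\to w^\star$,*

$$
F=(1+o(1))R,\qquad \nabla F=\nabla R+o(I),\qquad F(w)\ge c\operatorname{dist}(w,\mathcal L)^3 .
$$

Appendix A.1 gives the proof. If every facet is pinned, nearby routers in $\mathcal L$ have the same cells as $w^\star$, so the order is at most three. Higher orders therefore require a free facet.

**Router updates.** A *transform* is an odd, continuous, nondecreasing function $\varphi$, applied to each coordinate. For $\beta\in[0,1)$ we study

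$$
m_t=\beta m_{t-1}+(1-\beta)\nabla F(w_t),\qquad w_{t+1}=w_t-\varphi(m_t),\qquad m_{-1}=0. \tag{1}
$$

The signed power $\varphi(g)=\eta\operatorname{sgn}(g)|g|^\gamma$ with $\beta=0$ gives `GD` at $\gamma=1$ and `SqrtGD` at $\gamma=1/2$. With $\gamma=1/2$ and $\beta=0.9$, it gives SR with a constant learning rate, without clipping or the numerical offset. Define

$$
\lambda(\varphi)=\limsup_{g\downarrow0}\varphi(g)/\sqrt g .
$$

### 3.2 One Spare Expert and Polynomial Convergence

Let $d\ge2$, write $x=(s,z)\in[-\tfrac12,\tfrac12]\times[0,1]^{d-1}$, and take $f=\alpha s_+$ with $\alpha>0$. Here $s_+=\max\{s,0\}$. The scores

$$
\ell_1^\star=0,\qquad \ell_2^\star=s,\qquad \ell_3^\star=2s-\textstyle\sum_jz_j \tag{2}
$$

form a regular solution. Experts 2 and 3 share the side $s\ge0$, and the third cell touches the kink only at the origin. For a nearby router, put $\bar z=(1,z)$ and write

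$$
\ell_2-\ell_1=as+\varepsilon^\top\bar z,\qquad \ell_3-\ell_1=a's+\delta-b^\top z .
$$

The vector $\varepsilon\in\mathbb R^d$ displaces the face, and $\delta$ displaces the corner. The map $w\mapsto(\varepsilon,\delta)$ is linear and onto.

**Theorem 1 (Corner geometry).** *Define*

$$
A(\varepsilon)=\frac{\alpha^2}{3}\int_{[0,1]^{d-1}}|\varepsilon^\top\bar z|^3\,dz,\qquad
P(w)=A(\varepsilon)+\frac{\alpha^2\,\delta_+^{d+2}}{4\,(d+2)!}.
$$

*As $w\to w^\star$, we have $F=(1+o(1))P$ and $\nabla F=\nabla P+o(\|\nabla P\|)$. In particular, the solution (2) has order $d+2$.*

The proof is in Appendix A.2. The two displacements share router coordinates, so a coordinatewise update couples them. The next theorem shows that the faster motion of the face cannot carry the corner along.

**Theorem 2 (Exact polynomial rates).** *There are $\lambda_0,\kappa>0$, depending only on $d$ and $\beta$, with the following property. Suppose $\alpha\lambda(\varphi)<\lambda_0$. For every $w_0$ sufficiently close to (2) with $\|\varepsilon_0\|<\kappa\delta_0$, the iteration (1) satisfies*

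$$
F(w_t)=\Omega\big(t^{-2-6/(d-1)}\big). \tag{3}
$$

*If, in addition, $\varphi$ is a signed power with $\gamma\ge1/2$, then*

$$
F(w_t)=\Theta\big(t^{-(d+2)/(\gamma(d+1)-1)}\big). \tag{4}
$$

These initializations occupy a fixed positive fraction of every small ball around $w^\star$. `SqrtGD` and SR attain (3), while `GD` has rate $t^{-1-2/d}$. For $d\ge8$, square-root routing on this instance is slower than the $t^{-3}$ rate of plain `GD` on the threshold problem. Appendix A.3 gives the proof.

**Stronger transforms.** One could try to amplify small gradients more than the square root does. To see the cost, consider the *threshold problem* of Anonymous (2026): the target $\alpha s_+$ on $[-\tfrac12,\tfrac12]$, two experts, and a trainable threshold $\delta$.

**Theorem 3 (Limit of fixed transforms).** *Fix $d\ge2$, $\beta\in[0,1)$ and any transform $\varphi$. For every sufficiently small $\alpha>0$, at least one of the following holds.*

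1. *The lower bound (3) holds from the initializations of Theorem 2.*
2. *On the threshold problem, the equilibrium $(\delta,m)=(0,0)$ of the update in (1) is not asymptotically stable.*

The proof is in Appendix A.4.

### 3.3 Coupled Corners and Exponential Flatness

A target piece that is not convex must be split among several experts. Free facets can therefore occur even when no expert is spare.

**Theorem 4 (Worst-case order).**

1. *For every $n\ge1$, there is a continuous piecewise affine target on a rectangle in $\mathbb R^2$ with a regular solution that has $K=37n-13$ experts and order exactly $M=2^{n+2}$. No router with fewer experts has zero loss.*
2. *For every $d$ there is a constant $C_d$ such that every regular solution with $K$ experts in dimension $d$ has order at most $C_d^K$.*

*In each fixed dimension $d\ge2$, the worst-case order over regular solutions with at most $K$ experts is $2^{\Theta(K)}$.*

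Appendices B.1 and B.2 prove the two parts. The construction also limits signed powers that use a line search.

**Corollary 1 (Descent methods in the plane).** *Take the instance of Theorem 4(1), and fix $\gamma>1/(M-1)$ and $\tau>0$. There is $c>0$ such that, for every large $T$, some initialization $w_0$ has the following property. Every sequence starting at $w_0$ with*

$$
F(w_t)-F(w_{t+1})\ge\tau\|w_{t+1}-w_t\|^{1+1/\gamma} \tag{5}
$$

*satisfies $F(w_T)\ge c\,T^{-M/(\gamma(M-1)-1)}$. These initializations tend to $w^\star$ as $T\to\infty$.*

Condition (5) holds for the signed power $\gamma$ without momentum whenever the learning rates are bounded above and satisfy an Armijo condition. For `SqrtGD` the exponent is $2M/(M-3)=2+2^{-\Omega(K)}$. A locally uniform geometric rate for such a method would require $\gamma\le2^{-\Omega(K)}$. The proof is in Appendix B.3.

## 4 Discussion and Limitations

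**Relation to the cubic theory.** Our examples do not contradict the theorems of Anonymous (2026). They show that the exponent three and the geometric rate depend on the restriction to pinned boundaries.

**Scope of the lower bounds.** The results concern neighborhoods of particular solutions, and other solutions of the same target may be better behaved. The planar instance is deliberately tuned. Theorem 2 controls entire trajectories, whereas Corollary 1 assumes (5) and chooses an initialization for each horizon. We make no claim about adaptive optimizers, soft gates or language-model pretraining.

## 5 Conclusion

For a fully trainable linear router, one corner can raise the order of the loss to $d+2$, which makes square-root routing converge polynomially. Coupled corners raise the order to $2^{\Omega(K)}$, even in the plane with the minimum number of experts. In fixed dimension, this growth is optimal up to the constant in the exponent.

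## References

Anonymous. Square-root gradient routing: Geometrical understanding of router optimization in sparse MoEs. Submitted to ICLR 2027, 2026.

Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, and Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.*, 87:51–61, 2005.

D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

A. Elhishi, C. Roux, and A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.

J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 38, 1999.

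Y. Lu, D. Fan, S. Zhang, and Y. Tian. PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent. arXiv:2605.10335, 2026.

C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

H. Nguyen, T. Nguyen, and N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. arXiv:2305.03288, 2023.

R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.

J. Richter-Gebert. *Realization Spaces of Polytopes*. Springer, 1996.

A. Wilson, L. Mackey, and A. Wibisono. Accelerating rescaled gradient descent: Fast optimization of smooth functions. arXiv:1902.08825, 2019.

W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. arXiv:2302.10034, 2023.

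Y. Yuan, M. Li, J. Liu, and C. J. Tomlin. On the Powerball method for optimization. arXiv:1603.07421, 2016.

## A Proofs for a Single Corner

Throughout, $c$ and $C$ are positive constants that may change between lines.

### A.1 Proof of Lemma 1

**Step 1. Differentiate integrals over cells.** Distinct scores and nonempty interiors persist near $w^\star$. No two hyperplanes $\{\ell_i=\ell_j\}$ and $\{\ell_i=\ell_k\}$ coincide. Otherwise one of the three scores would be a strict convex combination of the other two, and its cell would have empty interior. No such hyperplane contains a facet of $\mathcal X$, since that would also leave a cell without interior.

The transport formula for a moving polytope therefore applies. For continuous $q$, the map $w\mapsto\int_{C_i(w)}q$ is $C^1$, with directional derivative

$$
\frac1{\operatorname{vol}\mathcal X}\sum_{j\ne i}\int_{C_i\cap C_j}q\,\frac{\dot\ell_i-\dot\ell_j}{\|\nabla_x(\ell_i-\ell_j)\|}\,d\mathcal H^{d-1}. \tag{6}
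$$

**Step 2. Bound the gain from refitting.** With $\bar x=(1,x)$, put $G_i=\int_{C_i}\bar x\bar x^\top$ and $r_i=\int_{C_i}(f-h_i)\bar x$. Least squares gives

$$
F=R-\sum_ir_i^\top G_i^{-1}r_i .
$$

The matrices $G_i^{-1}$ are $C^1$ near $w^\star$, and $\|r_i\|\le CI$. The integrand of $I$ is supported on a set of measure $o(1)$, so Cauchy–Schwarz gives $I^2=o(R)$. This proves $F=(1+o(1))R$.

Since $f-h_i$ vanishes on $C_i(w^\star)$, formula (6) gives $\nabla r_i(w^\star)=0$. Hence $\nabla r_i=o(1)$, and the product rule gives $\nabla F=\nabla R+o(I)$.

**Step 3. Bound the loss near pinned facets.** Around a relative interior point of a pinned facet, choose a small cylinder in which only its two experts can win. Let $s$ be the normal coordinate and $z$ the tangential one. Write $\ell_j-\ell_i=as+e(z)$ and $h_j-h_i=\alpha_{ij}s$. Here $a$ stays near a nonzero value and $\alpha_{ij}\ne0$.

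The cylinder contributes at least $c\int|e(z)|^3dz$ to $R$. This dominates the cube of the coefficient norm of the affine function $e$. Over all pinned facets, these coefficients are linear forms in $w$ with common kernel $\mathcal L$. The last claim follows. ∎

### A.2 Proof of Theorem 1

**Step 1. Write the loss exactly.** Expert 1 wins when $s\le\min\{\sigma,\sigma'\}$, where

$$
\sigma=-\varepsilon^\top\bar z/a,\qquad \sigma'=(b^\top z-\delta)/a' .
$$

As $w\to w^\star$, we have $a\to1$, $a'\to2$ and $b\to(1,\dots,1)$. Let $B=\{z:\sigma'<\sigma\}$. Since $h_2=h_3$,

$$
R=\frac{\alpha^2}3\int_{B^c}|\sigma|^3+\frac{\alpha^2}3\int_B|\sigma'|^3,\qquad
\nabla R=\alpha^2\int_{B^c}\sigma|\sigma|\nabla\sigma+\alpha^2\int_B\sigma'|\sigma'|\nabla\sigma' .
$$

The same splitting expresses $I$, with integrands $\alpha\sigma^2/2$ and $\alpha\sigma'^2/2$.

**Step 2. Separate the face from the corner.** Let $B_0=\{\sigma'<0\}$. Both $B$ and $B_0$ lie within distance $o(1)$ of $z=0$, so they have measure $o(1)$. On their symmetric difference, $\sigma'$ lies between $0$ and $\sigma$, so $|\sigma'|\le C\|\varepsilon\|$.

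Replace $B^c$ by the whole cube and $B$ by $B_0$. This changes $R$ by $o(\|\varepsilon\|^3)$, and it changes $\nabla R$ and $I$ by $o(\|\varepsilon\|^2)$.

**Step 3. Evaluate both terms.** We have $\nabla\sigma=-\nabla(\varepsilon^\top\bar z)+o(1)$. On $B_0$, we have $\nabla\sigma'=-\tfrac12\nabla\delta+o(1)$. Integration over the simplex $B_0$ gives

$$
\int_{B_0}|\sigma'|^k=(1+o(1))\frac{k!\,\delta_+^{k+d-1}}{2^k(k+d-1)!}.
$$

Put $Q=\|\varepsilon\|^2+\delta_+^{d+1}$. Taking $k=2,3$ yields $R=(1+o(1))P$, $\nabla R=\nabla P+o(Q)$ and $I=O(Q)$.

The function $A^{1/3}$ is a norm, and $\varepsilon^\top\nabla_\varepsilon A=3A$. Since $w\mapsto(\varepsilon,\delta)$ is onto,

$$
\|\nabla P\|\asymp\|\varepsilon\|^2+\delta_+^{d+1}. \tag{7}
$$

Lemma 1 now gives both expansions. Locally $\mathcal Z=\{\varepsilon=0,\ \delta\le0\}$, so the order is $d+2$. ∎

### A.3 Proof of Theorem 2

Replacing $\varphi(g)$ by $\varphi(\alpha^2g)$ reduces to $\alpha=1$. Then $\varphi(g)\le\lambda_0\sqrt g$ for small $g\ge0$, where $\lambda_0\le1$ will be chosen below. We work in a ball $U$ around $w^\star$ in which all gradient coordinates are this small and at most one. The ball may depend on $\varphi$. The constants in Steps 1–4 depend only on $d$ and $\beta$.

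Write

$$
g_t=\nabla F(w_t),\qquad \mu_t=\|m_t\|_\infty,\qquad N_t=\max\{\mu_t,\mu_{t-1}\}.
$$

Suppose $w_0,\dots,w_t\in U$. Since $\|g_t\|_\infty\le2N_t/(1-\beta)$, Theorem 1 and (7) give

$$
\|\varepsilon_t\|^2+(\delta_t)_+^{d+1}\le CN_t. \tag{8}
$$

**Step 1. Account for momentum.** Let $H(m)=\sum_k\int_0^{m_k}\varphi$, which is convex. Define

$$
J_t=\frac\beta{1-\beta}H(m_{t-1})+\frac12\mu_{t-1}\varphi(\mu_{t-1}).
$$

Then $J_0=0$ and $0\le J_t\le CN_t^{3/2}$. We have $g_t=m_t+\frac\beta{1-\beta}(m_t-m_{t-1})$, so convexity gives

$$
\begin{aligned}
\langle g_t,\varphi(m_t)\rangle&\ge\mu_t\varphi(\mu_t)+\frac\beta{1-\beta}\big(H(m_t)-H(m_{t-1})\big)\\
&\ge J_{t+1}-J_t+\tfrac12N_t\varphi(N_t).
\end{aligned}\tag{9}
$$

**Step 2. Derive two energy inequalities.** Put $\widetilde P=A(\varepsilon)+\delta_+^{3(d+1)/2}$, and define

$$
E_t=P(w_t)+J_t,\qquad \widetilde E_t=\widetilde P(w_t)+J_t .
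$$

The step has norm at most $C\varphi(N_t)\le C\sqrt{N_t}$. By (8), the Hessians of $P$ and $\widetilde P$ along the step have norm at most

$$
C\big(\|\varepsilon_t\|+(\delta_t)_+^d+\varphi(N_t)\big)\le C\sqrt{N_t}.
$$

Both Taylor remainders are therefore at most $C\lambda_0N_t\varphi(N_t)$. Choose $\lambda_0$ so that this is at most $N_t\varphi(N_t)/8$.

By Theorem 1 and (8), we can shrink $U$ so that $\|g_t-\nabla P(w_t)\|_1\le N_t/8$. Also $\|\nabla P-\nabla\widetilde P\|_1\le C_1\delta_+^{d+1}$ on $U$. Taylor's formula and (9) give

$$
E_{t+1}\le E_t-\tfrac14N_t\varphi(N_t), \tag{10}
$$

$$
\widetilde E_{t+1}\le\widetilde E_t-\big(\tfrac14N_t-C_1(\delta_t)_+^{d+1}\big)\varphi(N_t). \tag{11}
$$

From (8) we also have

$$
E_t\le CN_t^{(d+2)/(d+1)},\qquad (\delta_t)_+^{3(d+1)/2}\le\widetilde E_t\le CN_t^{3/2}. \tag{12}
$$

**Step 3. Keep the iterates in $U$.** Concavity, (10) and (12) imply

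$$
E_t^{1/(d+2)}-E_{t+1}^{1/(d+2)}\ge c\,\varphi(N_t).
$$

This also holds when $E_t=0$, because (10) then forces $\varphi(N_t)=0$. The path up to any first exit from $U$ thus has length at most $CP(w_0)^{1/(d+2)}$. For $w_0$ close enough to $w^\star$, no exit occurs.

**Step 4. Find a slowly decreasing quantity.** Let $Y_t=\widetilde E_t^{1/3}$ and $D_t=\delta_t-\Lambda Y_t$, with $\Lambda>0$ chosen below. Assume $D_t>0$, so that $\delta_t,Y_t>0$. Since $\delta$ is a difference of two router coordinates, $|\delta_{t+1}-\delta_t|\le2\varphi(N_t)$.

First suppose $N_t\ge8C_1\delta_t^{d+1}$. Concavity, (11) and (12) give $Y_t-Y_{t+1}\ge c_1\varphi(N_t)$. With $\Lambda=2/c_1$, we obtain $D_{t+1}\ge D_t$.

Now suppose $N_t<8C_1\delta_t^{d+1}$. By (12), $Y_t\le C\delta_t^{(d+1)/2}$. Since $d\ge2$, this is at most $\delta_t/(2\Lambda)$ when $U$ is small, so $\delta_t\le2D_t$. Moreover,

$$
Y_{t+1}-Y_t\le\frac{C_1\delta_t^{d+1}\varphi(N_t)}{3Y_t^2}\le\frac{C_1}3\varphi(N_t).
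$$

In both cases,

$$
D_{t+1}\ge D_t-C\varphi\big(CD_t^{d+1}\big). \tag{13}
$$

Finally, $Y_0\le C\|\varepsilon_0\|+\delta_0^{(d+1)/2}$. Hence $D_0>0$ on the stated initializations if $\kappa$ is small.

**Step 5. Solve the recurrences.** Suppose $\varphi(g)=O(g^\gamma)$ as $g\downarrow0$, with $\gamma\ge1/2$. This always holds for $\gamma=1/2$. Put $k=\gamma(d+1)>1$.

Inequality (13) gives $D_{t+1}\ge D_t-CD_t^k$. For small $U$, this keeps $D_t$ positive by induction and gives $D_{t+1}^{1-k}\le D_t^{1-k}+C$. Consequently

$$
F(w_t)\ge c\,\delta_t^{d+2}\ge cD_t^{d+2}=\Omega\big(t^{-(d+2)/(k-1)}\big).
$$

This proves (3) and the lower bound in (4).

For a signed power, (10) and (12) give $E_{t+1}\le E_t-cE_t^{1+(k-1)/(d+2)}$. So $E_t^{-(k-1)/(d+2)}$ grows at least linearly in $t$. Since $F(w_t)\le CE_t$, the upper bound in (4) follows. ∎

### A.4 Proof of Theorem 3

If $\lambda(\varphi)<\infty$, Theorem 2 applies for all small $\alpha$. Assume $\lambda(\varphi)=\infty$. The threshold loss is even, because $s_+$ differs from $|s|/2$ by an affine function. By Theorem 1 of Anonymous (2026), it is $C^1$ near zero with $F'(\delta)\sim\alpha^2\delta|\delta|$. Let $l=\liminf_{g\downarrow0}\varphi(g)/\sqrt g$.

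**Case 1: $l<\infty$.** Take $\alpha l<2$ and put $\theta=(1-\beta)/(1+\beta)$. As $\delta\downarrow0$, the continuous function $\varphi(\theta F'(\delta))/\delta$ has lower limit below $2$ and upper limit $\infty$. It therefore equals $2$ at arbitrarily small $\delta>0$. For each such $\delta$,

$$
\delta_t=(-1)^t\delta,\qquad m_t=(-1)^t\theta F'(\delta)
$$

is a periodic orbit of the update. These orbits accumulate at the equilibrium, so it is not asymptotically stable.

**Case 2: $l=\infty$.** Start from a small $\delta_0\ne0$ with $m_{-1}=0$, and set $\delta_{-1}=\delta_0$. Suppose $|\delta_{t-1}|\le|\delta_t|$. Then $\varphi(|m_{t-1}|)\le2|\delta_t|$, so $|m_{t-1}|=o(\delta_t^2)$ as $\delta_t\to0$.

Within a fixed neighborhood of zero, it follows that $|m_t|\ge c\delta_t^2$, and then that $\varphi(|m_t|)\ge3|\delta_t|$. Hence $|\delta_{t+1}|\ge2|\delta_t|$. By induction, the orbit leaves that neighborhood. ∎

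## B Proofs for Coupled Corners

### B.1 The planar construction and the lower bound in Theorem 4

**Step 1. Draw the subdivision.** Use coordinates $(x,y)$ with $-8\le y\le8$. Stage $i\in\{1,\dots,n\}$ has the height coordinate $z_i=(-1)^iy-4\in[-12,4]$. Consecutive stages thus use opposite halves of the strip.

For $v=(v_{-2},\dots,v_2)$, define

$$
\psi_i[v](y)=\frac12\sum_{j=-2}^2v_j|z_i-j|,\qquad \psi_0[v]=0.
$$

Fix the four vectors

$$
a^+=(6,2,4,2,10),\quad a^-=(10,2,4,2,6),\quad b^+=(8,3,2,3,8),\quad b^-=(6,5,2,5,6).
$$

A *wall* is a polygonal curve $x+\psi(y)=\text{const}$ that crosses the strip. Its *bend* at a height is the jump of $\psi'$ there. We use four kinds of wall.

- The walls $W_i^\pm$, for $1\le i\le n$, have $\psi=\psi_i[a^\pm]+\psi_{i-1}[b^\pm]$.
- The wall $W_{n+1}$ has $\psi=\psi_n[b^++b^-]$.
- In local coordinates $(\xi,z)=(x-x_i,z_i)$, the toothed wall $\Gamma_i$ is
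$$\xi=-1+(1-|z-1|)_++(1-|z+1|)_+ .$$
Its bends at $z=-2,\dots,2$ are $(-1,2,-2,2,-1)$.
- The vertical wall $\Sigma_i$ is $\xi=2$.

From left to right, place $W_1^+,W_1^-$ and then, for $i=1,\dots,n$, the group

$$
W_{i+1}^+,\quad W_{i+1}^-,\quad\Gamma_i,\quad\Sigma_i .
$$

In the last group, $W_{n+1}$ replaces the pair $W_{n+1}^\pm$. Choose the horizontal offsets so that the $x$-ranges of consecutive walls are at least $2$ apart. Leave the same margin at both ends of the rectangle $\mathcal X$.

For each stage, draw five horizontal *tracks* at $z_i=-2,\dots,2$, running from $W_i^+$ to $\Gamma_i$. Also draw three *diagonals* in its local coordinates: from $(0,1)$ to $(2,0)$, from $(0,-1)$ to $(2,0)$, and from $(2,0)$ to $(3,4)$.

The first three columns between walls contain $1,6,6$ faces. Each group with $i<n$ adds $11+11+8+7$ faces, and the last adds $6+3+2$. The total is $K=37n-13$.

Between $\Gamma_i$ and $\Sigma_i$, the first two diagonals separate a lower face, a wedge with tip $(2,0)$, and an upper face. Call their union $\Pi_i$, and denote their scores by $\ell_-,\ell_0,\ell_+$. To the right of $\Sigma_i$, the third diagonal separates a lower and an upper face. Call their union $\Pi_i'$, and denote their scores by $\ell'_-,\ell'_+$.

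**Step 2. Solve the linear constraints.** Let $\mathcal L$ be the space of assignments of affine functions to the faces that agree along all wall and track edges. Step 3 shows that this is the space $\mathcal L$ of Lemma 1.

Across a wall edge, the right function minus the left one is $r\,(x+\psi(y)-\text{const})$. Call $r$ the *strength*. Across a track edge, call the jump $k$ of the $y$-derivative the *weight*. An absent track has weight zero.

Consider a vertex where a track meets a wall and there is no diagonal. The gradient jumps around it sum to zero. The $x$-component says that both wall edges have the same strength $r$. The $y$-component says

$$
k_{\rm right}=k_{\rm left}+r\cdot\text{bend}. \tag{14}
$$

Thus $W_i^\pm$ has a single strength $p_i^\pm$. Write $p_{n+1}^+=p_{n+1}^-$ for the strength of $W_{n+1}$. The tracks of stage $i$ cross $\Gamma_{i-1}$ and $\Sigma_{i-1}$ where these have no bend. They therefore arrive at $\Gamma_i$ with weights

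$$
(k_{-2},\dots,k_2)=p_i^+a^++p_i^-a^-+p_{i+1}^+b^++p_{i+1}^-b^- .
$$

The tracks end there. By (14) at $z=-2,0,2$, the strengths of $\Gamma_i$ are $k_{-2}$ on $z<-1$, $k_0/2$ on $|z|<1$, and $k_2$ on $z>1$. Comparing faces around $(0,\pm1)$ gives

$$
\ell_\pm-\ell_0=\big(k_{\pm2}-\tfrac12k_0\big)\xi+\big(k_{\pm1}+k_{\pm2}+\tfrac12k_0\big)(\pm z-1).
$$

Define

$$
u_i=p_i^+-p_i^-,\qquad S_i=6(p_i^++p_i^-+p_{i+1}^++p_{i+1}^-),
$$

so that $u_{n+1}=0$. Substituting the four vectors yields

$$
\ell_\pm-\ell_0=(S_i\pm2u_i+u_{i+1})\,\xi+2(S_i\pm u_i)(\pm z-1). \tag{15}
$$

The wall $\Sigma_i$ has one strength $r_i^+$ on $z>0$ and one strength $r_i^-$ on $z<0$. Hence

$$
\ell'_\pm=\ell_\pm+r_i^\pm(\xi-2). \tag{16}
$$

Conversely, choose the function on the leftmost face and the strengths $p,r$ arbitrarily. Adding the prescribed jumps from left to right assigns one affine function to each face, because (14) cancels every track that ends without a diagonal. These parameters are therefore linear coordinates on $\mathcal L$.

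**Step 3. Choose the target and the router.** Set the leftmost function to zero in both cases.

For the target, take $p_i^\pm=(-1)^i$ and $r_i^\pm=1$. Then $S_i=u_i=0$. By (15) and (16), the assignment is a single affine function on each $\Pi_i$ and on each $\Pi_i'$. It therefore defines a continuous $f$. Up to sign, the weight vectors along the tracks of a stage are among

$$
(6,2,4,2,10),\quad(16,4,8,4,16),\quad(8,1,6,1,8),\quad(2,-4,4,-4,2).
$$

All weights and strengths are nonzero. So $f$ has a kink on every wall and track edge, and on no diagonal.

For $w^\star$, take $p_i^\pm=1$, $r_i^+=1$ and $r_i^-=385$. Then $S_i=24$, $u_i=0$, and

$$
\ell_\pm-\ell_0=24(\xi\pm2z-2),\qquad \ell'_+-\ell'_-=96\big(z-4(\xi-2)\big).
$$

These differences vanish on the diagonals, so this assignment is also continuous. All its weights and strengths are positive, and its slope increases strictly across the diagonals too. It is convex along every line avoiding the vertices, hence convex, and so equals the maximum of its affine pieces.

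The set where a given piece attains this maximum is convex, and no edge meets its interior. It is therefore exactly the corresponding face. Thus $w^\star$ is a regular solution whose pinned facets are the wall and track edges.

**Step 4. Bound the loss from above on $\mathcal L$.** Let $w\in\mathcal L$ be near $w^\star$, and put

$$
e_i=u_i^2-S_iu_{i+1}.
$$

By (15), the two lines $\ell_\pm=\ell_0$ pass through $(0,\pm1)$. They meet at a tip $(\xi_i,\zeta_i)$ with

$$
\xi_i=\frac{2(S_i^2-u_i^2)}{S_i^2+S_iu_{i+1}-2u_i^2}
=2+\frac{2e_i}{S_i^2+S_iu_{i+1}-2u_i^2}. \tag{17}
$$

Each cell lies in the polygon obtained by comparing its score only with those of its original neighbors. The half-planes of pinned edges do not move, so a cell with only pinned edges cannot grow.

The two cells of $\Pi_i'$ stay in $\Pi_i'$, since only their common edge moves. The other two diagonals rotate about $(0,\pm1)$, and the cells of $\ell_\pm$ remain in $\xi\le2$. These two cells therefore stay in $\Pi_i$, as does the part of the wedge with $\xi\le2$.

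Errors can thus occur only in the part of a wedge with $\xi>2$. By (17), this part is empty when $e_i\le0$. Otherwise it has diameter $O(e_i)$, and the prediction error on it is $\xi-2$. Hence

$$
F(w)\le R(w)\le C\sum_i(e_i)_+^4\qquad(w\in\mathcal L). \tag{18}
$$

**Step 5. Bound the loss from below in a full neighborhood.** For any $w$ near $w^\star$, let $w'$ be its orthogonal projection onto $\mathcal L$. Evaluate $u_i,S_i,e_i$ at $w'$. We claim

$$
F(w)\ge c\Big(\|w-w'\|^3+\sum_i(e_i)_+^4\Big). \tag{19}
$$

Lemma 1 gives the first term. Suppose $e_i>0$. By (15)–(17), under $w'$ the score $\ell_0$ exceeds all of $\ell_\pm,\ell'_\pm$ by at least $ce_i$ at the point $(2,\zeta_i)$. All other scores lose by a fixed margin near $(2,0)$.

If $\|w-w'\|\le c'e_i$ for a small fixed $c'$, then under $w$ the wedge expert wins on a disc of radius $c''e_i$ centered at $(2,\zeta_i)$. The right half of this disc contributes at least $ce_i^4$ to $R$. If instead $\|w-w'\|>c'e_i$, the first term already gives $F\ge ce_i^3\ge ce_i^4$. This proves (19).

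**Step 6. Compute the order.** By (19),

$$
u_i^2\le C\big(F^{1/4}+|u_{i+1}|\big).
$$

Starting from $u_{n+1}=0$, downward induction gives $|u_i|\le CF^{1/2^{n+3-i}}$. Let $\mathcal L_0=\{w\in\mathcal L:u_1=\dots=u_n=0\}$ and $M=2^{n+2}$. Then

$$
\operatorname{dist}(w,\mathcal L_0)\le CF(w)^{1/M}. \tag{20}
$$

Together with (18), this shows that $\mathcal Z=\mathcal L_0$ near $w^\star$ and that the order is at most $M$.

For small $u>0$, define $w(u)\in\mathcal L$ by

$$
p_i^\pm=1\pm u_i/2,\qquad u_1=u,\qquad u_{i+1}=u_i^2/24\quad(i<n),
$$

with the remaining coordinates as in $w^\star$. Then $S_i=24$, $e_i=0$ for $i<n$, and $e_n=576(u/24)^{2^n}$. By (18),

$$
F(w(u))\le Cu^M,\qquad \operatorname{dist}(w(u),\mathcal Z)\asymp u,\qquad \|w(u)-w^\star\|\le Cu. \tag{21}
$$

The order is therefore exactly $M$.

**Step 7. Show that no expert is spare.** Consider any router with zero loss, and discard its duplicate scores and its cells without interior. The pinned edges cut $\mathcal X$ into $K-3n$ closed pieces, and each remaining cell lies in one of them. It suffices to show that each pair $\Pi_i,\Pi_i'$ needs at least five cells.

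Convex subsets of $\Pi_i$ containing $(-1,2)$, $(-1,0)$ or $(-1,-2)$ lie, respectively, in

$$
\{z\ge1-\xi\},\qquad\{|z|\le1+\xi\},\qquad\{z\le\xi-1\}.
$$

Indeed, each set is a cone with apex at the given point, and it contains $\Pi_i$ near that point. Each set excludes the other two points, so $\Pi_i$ needs three distinct cells. None of these three contains both $(2,4)$ and $(2,-4)$.

Suppose four cells suffice. Then these three cover $\Pi_i$, and $\Pi_i'$ is a single cell, with score $\ell'$. One of the three, with score $\ell$, contains $(2,0)$. On the segment from $(2,-4)$ to $(2,4)$, the affine function $\ell'-\ell$ is nonnegative and vanishes at the midpoint. It therefore vanishes on the whole segment, so that cell contains both endpoints. This is a contradiction.

**Step 8. Pass to higher dimensions.** For $d>2$, use $\mathcal X\times[-1,1]^{d-2}$, and extend the target and the scores constantly. Any nearby zero-loss router has $f=h_i$ on each closed cell. Its restriction to the central slice is thus a planar zero-loss router. Hence (21) persists, and the order is at least $M$. ∎

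### B.2 The upper bound in Theorem 4

We use two published results.

- **Finiteness theorem** (Bochnak et al., 1998, §2.7). Every closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities.
- **Gradient inequality** (D'Acunto & Kurdyka, 2005). Let $q$ be a polynomial of degree $k\ge2$ in $N$ variables with $q(x_0)=0$ and $\nabla q(x_0)=0$. Then $\|\nabla q\|\ge c|q|^{1-1/\rho}$ near $x_0$, where $\rho=k(3k-3)^{N-1}$.

**Step 1. Compare the loss with a routing margin.** We may assume that $f$ is not affine. Triangulate each cell of $w^\star$. Call a pair $(i,\Delta)$ *bad* if $f$ is not identically $h_i$ on the simplex $\Delta$. Define

$$
v_{i,\Delta}(w)=\max_{x\in\Delta}\min_{j\ne i}(\ell_i-\ell_j)(x),\qquad V(w)=\max_{(i,\Delta)\text{ bad}}(v_{i,\Delta}(w))_+ .
$$

The function $V$ is continuous and vanishes at $w^\star$. Near $w^\star$, $V=0$ implies $F=0$, because all score comparisons are strict in the interior of a cell.

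If a bad pair attains $V>0$, then $C_i\cap\Delta$ contains a copy of $\Delta$ scaled by $cV$. On $\Delta$, the function $f-h_i$ is a fixed nonzero affine function, so its square integrates to at least $cV^{d+2}$ over that copy. By Lemma 1,

$$
F\ge cV^{d+2}. \tag{22}
$$

**Step 2. Express the margins by polynomials of bounded degree.** For a $(d+1)\times(d+1)$ matrix $Y$, let $\operatorname{val}(Y)=\max_\theta\min_j(Y\theta)_j$, where $\theta$ ranges over probability vectors. The set $\{\operatorname{val}\le0\}$ is closed, semialgebraic, and depends only on $d$. By the finiteness theorem, it is a finite union of solution sets of weak polynomial inequalities of degree at most $D=D(d)$.

Apply Helly's theorem to the convex sets $\{x\in\Delta:\ell_i-\ell_j\ge v\}$. It gives

$$
v_{i,\Delta}(w)=\min_J\operatorname{val}(Y_{i,\Delta,J}(w)).
$$

Here $J$ ranges over $(d+1)$-tuples of indices other than $i$. The matrix $Y_{i,\Delta,J}$ lists the corresponding score differences at the vertices of $\Delta$, so it is linear in $w$.

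Fix $w$ near $w^\star$, and choose a minimizing $J$ for each bad pair. Subtracting $V(w)$ from every entry of its matrix gives value at most zero. Choose a system of inequalities that this shifted matrix satisfies. Collecting these systems gives polynomials $q_1,\dots,q_r$ in the router, of degree at most $D$, with

$$
q_k(w)\le CV(w),\qquad \{q_1\le0,\dots,q_r\le0\}\subset\{V=0\}. \tag{23}
$$

Only finitely many collections can occur. If $w$ is close enough to $w^\star$, the chosen one also satisfies $q_k(w^\star)\le0$ for all $k$.

**Step 3. Move to a nearby solution.** Let $\pi=\sum_k(q_k)_+^2$. At any point, $\pi$ and its gradient agree with those of the polynomial $\sum q_k^2$, summed over the constraints violated at that point. Near $w^\star$, only constraints vanishing at $w^\star$ can be violated. The gradient inequality, applied to these finitely many polynomials, gives

$$
\|\nabla\pi\|\ge c\,\pi^{1-1/\rho},\qquad \rho=2D(6D-3)^{K(d+1)-1}.
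$$

Along the negative gradient flow of $\pi$, the quantity $\pi^{1/\rho}$ decreases at rate at least $c/\rho$ per unit length. The flow from $w$ therefore stays near $w^\star$ and converges to a zero of $\pi$ within distance $C\pi(w)^{1/\rho}$. By (23), this zero lies in $\mathcal Z$. With (22),

$$
\operatorname{dist}(w,\mathcal Z)\le CV(w)^{2/\rho}\le CF(w)^{2/((d+2)\rho)}.
$$

The order is at most $(d+2)\rho/2\le C_d^K$. ∎

### B.3 Proof of Corollary 1

Start from $w_0=w(u)$ in (21), and put $\nu=\gamma(M-1)-1>0$. Summing (5) and applying Hölder's inequality gives

$$
\sum_{t<T}\|w_{t+1}-w_t\|\le T^{1/(1+\gamma)}\big(F(w_0)/\tau\big)^{\gamma/(1+\gamma)}\le Cu\,(Tu^\nu)^{1/(1+\gamma)} .
$$

Take $u=c_0T^{-1/\nu}$, with $c_0$ small enough that the right side is at most $\tfrac12\operatorname{dist}(w_0,\mathcal Z)$. For large $T$, the point $w_T$ lies in the neighborhood where (20) holds, and $\operatorname{dist}(w_T,\mathcal Z)\ge cu$. Hence $F(w_T)\ge cu^M\ge c'\,T^{-M/\nu}$. ∎
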